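# Long-Tail Learning to Reject without Continuity or Coverage Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning to reject (L2R), a classifier may abstain at a cost. With long-tailed labels, it is natural to average its error on accepted samples over groups of classes. Narasimhan et al. (2024) described the Bayes-optimal rule for this balanced risk up to unknown multipliers, assuming continuous class probabilities and a minimizer that covers every group. We remove both assumptions and identify the multipliers: each is a group's error divided by its normalized coverage. We show that the coverage assumption fails on simple distributions, and find the rejection cost at which it starts to hold. We then give a plug-in method that is consistent for every distribution and has optimal dependence on the error of the base model. Its search is exponential in the number of groups, and no polynomial-time substitute exists unless P = NP: even for a known distribution, it is NP-hard to distinguish Bayes risk at most $\epsilon$ from Bayes risk at least $1-\epsilon$. Finally, we show that one plug-in rule suffices for monotone metrics, and that the worst-group risk can be approximately minimized in polynomial time.

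## 1 Introduction

A classifier that may abstain can be much more accurate on the inputs it keeps. *Learning to reject* (L2R) asks how to choose these inputs when each abstention has a price. For the 0-1 error, the answer is to threshold the largest class probability (Chow, 1970). Such thresholding can widen disparities between groups (Jones et al., 2021), which motivates measuring the error of each group separately.

Narasimhan et al. (2024) study the average of these errors over $K$ groups of labels, such as head and tail. Their main theorem says that the optimal rule compares re-weighted class probabilities with an input-dependent threshold. It assumes that the class probabilities are continuously distributed, and that a minimizer exists and accepts part of every group. It also leaves $K$ multipliers undetermined. We ask: *what is the optimal rule without these assumptions, and can its parameters be found?*

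Our contributions are as follows (see also Table 1).

(i) We derive the form of the optimum for every distribution, with explicit multipliers (§3, Theorem 1). When the groups overlap, we locate the cost above which a minimizer exists (Proposition 2).

(ii) We give a plug-in method with a finite-sample guarantee, whose dependence on the base model is optimal (§4.1).

(iii) We show that, when $K$ is part of the input, every non-trivial approximation of the balanced Bayes risk is NP-hard (§4.2).

(iv) We extend the single-rule form to all monotone metrics, and show that the worst-group risk is tractable (§5).

**Table 1:** Comparison with Narasimhan et al. (2024).

| | Earlier result | This paper |
|---|---|---|
| Form of the balanced optimum | Under Assumptions 1 and 2 | Every distribution (Theorem 1) |
| Multipliers $\mu^*$ | Shown to exist | $\mu_k^*=e_k^*/\alpha_k^*$ (Theorem 1) |
| Existence of a minimizer | Assumed | Threshold in the cost (Proposition 2) |
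| Finding the parameters | Heuristic | Risk bound and hardness (Theorems 3, 5) |
| Monotone metrics | Mixture of $K+1$ rules | One rule (Theorem 6) |

## 2 Learning to Reject with Label Groups

### 2.1 Rules and Risks

Let $\mathbb P$ be a distribution on $\mathcal X\times[L]$, $L\ge2$, and let $\eta_y(x)=\mathbb P(y\mid x)$. The labels are partitioned into groups $G_1,\dots,G_K$ of positive probability. We write $[y]$ for the index of the group of $y$, and $\eta_{G_k}=\sum_{y\in G_k}\eta_y$.

A *rule* $f$ measurably assigns to each $x$ probabilities $f_a(x)$ for the actions $a\in[L]\cup\{\bot\}$, where $\bot$ means rejection. Deterministic rules are the usual classifier-rejector pairs. The *statistics* of $f$ are its rejection rate, coverages and mistake probabilities:

$$\rho(f)=\mathbb E[f_\bot],\qquad A_k(f)=\mathbb E[(1-f_\bot)\eta_{G_k}],\qquad M_k(f)=A_k(f)-\mathbb E\sum_{y\in G_k}f_y\eta_y .$$

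The rule is *valid* if every $A_k(f)>0$. Its group errors are then $e_k(f)=M_k(f)/A_k(f)$. For a metric $\psi:[0,1]^K\to\mathbb R$ and a cost $c>0$, define

$$R(f)=\psi(e(f))+c\,\rho(f),\qquad R^*=\inf_{f\text{ valid}}R(f).$$

The *balanced* risk has $\psi(e)=\frac1K\sum_ke_k$, and the *worst-group* risk has $\psi(e)=\max_ke_k$.

We use two standard facts. First, the statistics are affine in $f$ and range over a compact convex set, because the rules form a weakly compact convex subset of $L^2$. Second, if the law of $x$ is atomless, deterministic rules attain this whole set (Dvoretzky et al., 1951).

### 2.2 Known Characterizations

**Balanced error.** Narasimhan et al. (2024) work under two assumptions.

**Assumption 1.** The vector $\eta(x)$ has a density on the probability simplex.

**Assumption 2.** The balanced risk has a valid minimizer.

Their Theorem 1 states that, with $\alpha_k^*$ equal to $K$ times the optimal coverage of $G_k$ and for *some* $\mu^*\in\mathbb R^K$, the optimal rule is to

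$$\text{predict }\arg\max_y\frac{\eta_y(x)}{\alpha^*_{[y]}},\quad\text{and reject iff}\quad \max_y\frac{\eta_y(x)}{\alpha^*_{[y]}}<\sum_y\Big(\frac1{\alpha^*_{[y]}}-\mu^*_{[y]}\Big)\eta_y(x)-c.\tag{1}$$

To our knowledge, this is the strongest earlier result for general $K$ and $L$.

**One group or two labels.** Franc et al. (2023) describe the optimal rules for $K=1$. For $K=L=2$, Ndaoud et al. (2024) and Rava & Gang (2026) minimize rejections under constraints on both group errors and obtain two-threshold rules. The latter paper also gives finite-sample guarantees for thresholding a fixed score. Kalan et al. (2026) obtain minimax rates for a binary problem whose errors are not conditioned on acceptance.

**Metrics without rejection.** Narasimhan et al. (2015) characterize optimal classifiers by linearizing a smooth metric at the optimum. Della Vecchia (2026) estimates the optimal threshold for a single binary ratio metric from unlabeled data. We use both ideas. The additional difficulty here is that the optimum may lie where the metric is undefined.

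## 3 The Balanced Error for Arbitrary Distributions

In this section, $\psi$ is the balanced error.

### 3.1 Does a Minimizer Exist?

Assumption 2 can fail even when Assumption 1 holds.

**Example 1.** Let $K=L=2$, and let $\eta_1(x)$ be uniform on $[0,1]$. If a rule predicts labels 2 and 1 with probabilities $u$ and $v$, then $M_1\ge u^2/2$, $M_2\ge v^2/2$ and $A_1+A_2=u+v$. By Cauchy–Schwarz its balanced error is at least $(u+v)/4$, with equality for symmetric thresholds. The least risk at acceptance rate $z\in(0,1]$ is thus $z/4+c(1-z)$. There is no minimizer for $c<1/4$.

A sufficiently rare tail can also violate the assumption at any cost.

**Example 2.** Let a single head label occupy its own region. Let a tail group of two labels occupy another region of mass $\pi$, with class probabilities $(U,1-U)$ for uniform $U$. The least risk when a fraction $z$ of the tail is accepted is $z/8+c\pi(1-z)$. If $\pi<1/(8c)$, every minimizing sequence has $z\to0$.

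We therefore study limits of minimizing sequences. A *Bayes limit* is a rule $f^*$ and a vector $e^*\in[0,1]^K$ for which there are valid rules $f_n$ such that $R(f_n)\to R^*$, $e(f_n)\to e^*$, and the statistics of $f_n$ converge to those of $f^*$. The minimizers are exactly the Bayes limits that are valid.

### 3.2 Formulation with Error Targets

As is usual in fractional programming (Dinkelbach, 1967), we rewrite a target $e_k\le t_k$ as $M_k-t_kA_k\le0$. For weights $\lambda\in\mathbb R^K$ and targets $t\in\mathbb R^K$, define the scores

$$\ell_y(x)=\sum_k\lambda_k(1-t_k)\,\eta_{G_k}(x)-\lambda_{[y]}\eta_y(x),\qquad \ell_\bot(x)=c.$$

By the definition of the statistics,

$$c\,\rho(f)+\sum_k\lambda_k\big(M_k(f)-t_kA_k(f)\big)=\mathbb E\sum_af_a(x)\,\ell_a(x).\tag{2}$$

A *$(\lambda,t)$-plug-in rule* almost surely takes an action of least score. These rules are precisely the minimizers of (2). Apart from ties, they are given by (1) with $1/\alpha_k=\lambda_k$ and $\mu_k=\lambda_kt_k$. The corresponding *softmax rule* at temperature $\tau>0$ has $f_a\propto\exp(-\ell_a/\tau)$, and is always valid.

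### 3.3 The Bayes-optimal Rule

**Theorem 1.** *Let $\mathbb P$ be any distribution and let $c>0$. Every minimizing sequence has a subsequence that converges to a Bayes limit. For any Bayes limit $(f^*,e^*)$, put*

$$\alpha_k^*=K\,A_k(f^*),\qquad B=\{k:\alpha_k^*>0\},\qquad \mu_k^*=\frac{e_k^*}{\alpha_k^*}\quad(k\in B).$$

*Then $e_k^*=M_k(f^*)/A_k(f^*)$ for $k\in B$, and:*

*(a) $f^*$ rejects almost every $x$ with $\eta_{G_k}(x)>0$ for some $k\notin B$.*

*(b) At almost every other $x$, $f^*$ follows (1) up to ties, with $y$ ranging over the groups in $B$.*

*(c) $R^*=\frac1K\sum_ke_k^*+c\rho(f^*)$. For each $\epsilon>0$, some valid rule follows $f^*$ with probability at least $1-\epsilon$ at every $x$ and has risk at most $R^*+\epsilon$.*

Under Assumption 1, randomization does not lower the risk (§2.1) and ties have probability zero (Lemma 8). Assumption 2 supplies a Bayes limit with $B=[K]$. Theorem 1 then gives the earlier theorem together with the value of its multipliers.

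**Remark 1 (Meaning of the multipliers).** An input with prediction $\hat y$ is rejected when

$$\sum_{k\in B}\frac{\mathbb P(y\ne\hat y,\ y\in G_k\mid x)-e_k^*\,\mathbb P(y\in G_k\mid x)}{\alpha_k^*}>c.$$

So each group charges the input only for its error in excess of that group's average.

When the groups overlap, as they do under Assumption 1, we can also say when a minimizer exists.

**Proposition 2.** *Suppose $\eta_{G_k}(x)>0$ almost surely for all $k$. With infima over valid rules, let*

$$\psi_0=\inf_f\psi(e(f)),\qquad c^*=\inf_f\frac{\psi(e(f))-\psi_0}{1-\rho(f)}\in[0,1].$$

*If $c>c^*$, every Bayes limit is a minimizer. If $c<c^*$, there is no minimizer and $R^*=\psi_0+c$.*

## 4 Algorithms and Hardness for Balanced L2R

### 4.1 A Plug-in Method with a Guarantee

Narasimhan et al. (2024) search over $\mu$ and choose $\alpha$ by a heuristic iteration. Theorem 1 suggests searching over the group errors $t$ instead. In place of a coverage assumption, we require a *margin* $\min_k(t_kA_k-M_k)$ of at least $s>0$. For fixed $t$ and $s$, the weights maximize the concave function

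$$\Phi(\lambda)=s\sum_k\lambda_k-\tau\,\mathbb E\log\sum_ae^{-\ell_a(x)/\tau},\qquad\lambda\in\mathbb R_+^K.\tag{3}$$

This is a Lagrange dual with standard entropic smoothing (Nesterov, 2005).

We are given a fixed model $p(x)$ of $\eta(x)$, an unlabeled i.i.d. sample $S_1$, and a labeled i.i.d. sample $S_2$, each of size $n$. A hat denotes a quantity computed with $x$ uniform on $S_1$ and $p$ in place of $\eta$. A tilde denotes one computed under the empirical distribution of $S_2$. For $\delta\in(0,1)$, set

$$\sigma^2=\frac8n\Big((2K+1)\log(5nL^2)+\log\frac{18}\delta\Big).$$

**Algorithm 1** (Plug-in with error targets). Fix $\epsilon\in(0,1]$ and $\tau=\epsilon/\log(L+1)$.

1. For each $t\in(\epsilon\mathbb Z\cap(0,3])^K$ and each $s=2^{-j}$, $0\le j\le\lceil\log_2n\rceil$, test by linear programming whether some rule has $t_k\hat A_k-\hat M_k>s$ for all $k$.
2. If so, maximize $\hat\Phi$ and record the resulting softmax rule, with scores computed from $p$.
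3. For each recorded rule, let $u_k=\min\{1,\tilde e_k+4\sigma/\tilde A_k^{1/2}\}$, with $u_k=1$ if $\tilde A_k=0$.
4. Return a recorded rule $f^{\rm out}$ minimizing $\psi(u)+c\tilde\rho$, or any valid rule if none was recorded.

**Theorem 3.** *Let $\psi$ be nondecreasing and 1-Lipschitz in the maximum norm, as the balanced error is. Let $\Delta=\mathbb E\,\mathrm{KL}(\eta(x)\,\|\,p(x))$ be the excess cross-entropy of the model. For any $\mathbb P$ and any rule $g$ with $\kappa:=\min_kA_k(g)\ge64(\sqrt\Delta+\sigma)^2$, with probability at least $1-\delta$,*

$$R(f^{\rm out})\le R(g)+\frac{72(\sqrt\Delta+\sigma)}{\sqrt\kappa}+8c\sigma+2\epsilon.$$

The algorithm knows neither $\Delta$ nor $\kappa$. If $n\to\infty$, $\delta=1/n$ and $\Delta,\epsilon\to0$, every valid $g$ eventually qualifies. Hence $R(f^{\rm out})\to R^*$ in probability, whether or not a minimizer exists. The model term is optimal up to its constant.

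**Proposition 4.** *For $0<\Delta\le\kappa\le1/2$, there are a distribution with $K=2$ and a model $p$ with excess cross-entropy at most $\Delta$ such that the following holds. The balanced risk has a minimizer whose smallest coverage is $\kappa$, and every valid rule that depends on $x$ only through $p(x)$ has risk at least $R^*+\frac14\sqrt{\Delta/\kappa}$.*

### 4.2 Can the Search Be Avoided?

Algorithm 1 solves $O((3/\epsilon)^K\log n)$ concave problems. One might hope that the explicit relations in Theorem 1 lead to a method that is polynomial in $K$. The next result excludes this unless P = NP.

**Theorem 5.** *Fix a rational $c>0$ and $\epsilon\in(0,1/2)$. Given a distribution on a finite set as a table of rational numbers, it is NP-hard to distinguish*

$$R^*\le\epsilon\qquad\text{from}\qquad R^*\ge1-\epsilon$$

*for the balanced risk. This holds even if each group is a single label, all class probabilities are positive, a minimizer exists, and in the first case some rule of risk at most $\epsilon$ has all coverages at least $K^{-O(1)}$.*

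Since $0\le R^*\le1$, this is the largest possible constant gap. Our reduction treats accepted samples as interference between labels. This view is borrowed from Luo & Zhang (2008), who proved that exact sum-rate maximization in interference channels is NP-hard.

## 5 Extension to Monotone Evaluation Metrics

### 5.1 One Rule Suffices

For non-linear $\psi$, Theorem 3 of Narasimhan et al. (2024) uses a mixture of $K+1$ classifier-rejector pairs. Their examples, the worst-group error and the G-mean, are nondecreasing. For such metrics, one rule is enough.

**Theorem 6.** *Let $g$ be any valid rule.*

*(a) Under Assumption 1, there is a nonzero $\lambda\in\mathbb R_+^K$ whose $(\lambda,e(g))$-plug-in rule $f$ is deterministic and valid, with $e_k(f)\le e_k(g)$ for all $k$ and $\rho(f)\le\rho(g)$.*

*(b) For any distribution and $\epsilon>0$, some softmax rule $f$ has $e_k(f)\le e_k(g)+\epsilon$ for all $k$ and $\rho(f)\le\rho(g)+\epsilon$.*

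*(c) For any distribution and any continuous nondecreasing $\psi$,*

$$R^*=\inf_{t\in\mathbb R^K_+,\ s>0}\ \sup_{\lambda\in\mathbb R_+^K}\Big\{\psi(t\wedge1)+s\sum_k\lambda_k+\mathbb E\min_a\ell_a(x)\Big\},$$

*where $t\wedge1$ is the coordinatewise minimum.*

Under Assumption 1, a single deterministic pair is therefore optimal for every nondecreasing metric whose risk has a minimizer. The same holds with a rejection budget in place of the cost.

### 5.2 The Worst-group Error

The worst-group method of Narasimhan et al. (2024) calls a solver for weighted sums of group errors, and its guarantee depends on that solver's suboptimality. By Theorem 5, this subproblem is intractable in general. The worst-group problem itself needs only a one-dimensional search.

**Proposition 7.** *For the worst-group risk, Theorem 3 still holds if Algorithm 1 uses only targets with $t_1=\dots=t_K$. For a distribution given as a table and a fixed rational $c$, a valid rule of risk at most $R^*+\epsilon$ can be found in time polynomial in the input size and $1/\epsilon$.*

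## 6 Conclusion

The optimum of the balanced L2R risk has a plug-in form for every distribution, once groups are allowed to lose all coverage in the limit. Its multipliers are ratios of errors to coverages. The Bayes risk can be approached from data when there are few groups, but is NP-hard to approximate when there are many. Our results are theoretical, and we have not evaluated Algorithm 1 experimentally. We leave open whether the sampling term in Theorem 3 is optimal.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

The statistics and the error vectors lie in compact sets, which gives the convergent subsequence. Let $(f^*,e^*)$ be a Bayes limit of a sequence $f_n$. Passing to the limit gives $e_k^*=M_k(f^*)/A_k(f^*)$ for $k\in B$, and $R^*=\psi(e^*)+c\rho(f^*)$.

Let $\mathcal X_B=\{x:\eta_{G_k}(x)=0\text{ for all }k\notin B\}$. A rule $g$ has $A_k(g)=0$ for all $k\notin B$ exactly when it rejects almost everywhere outside $\mathcal X_B$. Call such a rule a *$B$-rule*. Since $f^*$ is one, (a) holds.

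Let $g$ be a $B$-rule with $A_k(g)>0$ for all $k\in B$. Put $\bar e_k(g)=M_k(g)/A_k(g)$ for $k\in B$, and $\bar e_k(g)=e^*_k$ otherwise. For $\nu\in(0,1)$, the mixture $(1-\nu)g+\nu f_n$ is valid. Its error on a group $k\notin B$ is exactly $e_k(f_n)$, since $M_k(g)=A_k(g)=0$. Therefore

$$R^*\le\lim_{n\to\infty}\lim_{\nu\to0}R\big((1-\nu)g+\nu f_n\big)=\psi(\bar e(g))+c\rho(g).\tag{4}$$

Equality holds for $g=f^*$, which proves (c).

Now let $g$ be any $B$-rule. Inequality (4) applies to $g_u=(1-u)f^*+ug$ for $u\in[0,1)$, and is tight at $u=0$. So the derivative of its right side at $u=0$ is nonnegative. For $k\in B$,

$$\frac{d}{du}\bar e_k(g_u)\Big|_{u=0}=\frac{\big(M_k(g)-e_k^*A_k(g)\big)-\big(M_k(f^*)-e_k^*A_k(f^*)\big)}{A_k(f^*)}.$$

Take $t=e^*$, with $\lambda_k=1/\alpha_k^*$ on $B$ and $\lambda_k=0$ elsewhere. By (2), nonnegativity of the derivative says that

$$\mathbb E\sum_af_a^*\ell_a\le\mathbb E\sum_ag_a\ell_a.$$

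Choose $g$ to take the first action of least score on $\mathcal X_B$, and to reject elsewhere. It follows that $f^*$ takes only actions of least score almost everywhere on $\mathcal X_B$. This is (b). □

The next lemma disposes of ties.

**Lemma 8.** *Under Assumption 1, let $\lambda,t\in\mathbb R_+^K$ with $\lambda\ne0$. Almost surely, the label $y$ minimizing $\ell_y$ is unique, has $\lambda_{[y]}>0$, and has $\ell_y\ne c$.*

*Proof.* A nonzero linear form in $\eta$ vanishes with probability zero. In particular, all $\eta_y$ are positive almost surely. So the maximum of $\lambda_{[y]}\eta_y$ is attained only at labels of positive weight, and no two of these tie. Using $\sum_i\eta_i=1$, write $\ell_y-c$ as a linear form. Its coefficient on $\eta_y$ is $-\lambda_{[y]}t_{[y]}-c\ne0$. □

### A.2 Proof of Proposition 2

Multiplying all acceptance probabilities by a small positive constant preserves the errors. Hence $R^*\le\psi_0+c$. For valid $f$,

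$$R(f)=\psi_0+c+(1-\rho(f))\Big(\frac{\psi(e(f))-\psi_0}{1-\rho(f)}-c\Big).$$

If $c<c^*$, every valid rule has risk above $\psi_0+c$, which proves the second claim. The identity also shows that $c>c^*$ if and only if $R^*<\psi_0+c$. In that case a Bayes limit has $\rho(f^*)<1$, because $\psi(e^*)\ge\psi_0$. Since $\eta_{G_k}>0$ almost surely, every $A_k(f^*)$ is positive. □

### A.3 Proof of Theorem 3

We need three lemmas. The first applies to any distribution, including the one behind the hatted quantities.

**Lemma 9.** *Let $s\ge0$, and suppose $t_kA_k(g)-M_k(g)>s$ for all $k$. Then $\Phi$ has a maximizer on $\mathbb R_+^K$. The softmax rule $f$ at any maximizer satisfies $t_kA_k(f)-M_k(f)\ge s$ for all $k$, and $c\rho(f)\le c\rho(g)+\tau\log(L+1)$.*

*Proof.* Write $D_k=s+M_k-t_kA_k$. Since $-\tau\log\sum_ae^{-\ell_a/\tau}\le\min_a\ell_a$, identity (2) gives

$$\Phi(\lambda)\le c\rho(g)+\sum_k\lambda_kD_k(g).$$

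All $D_k(g)$ are negative. So $\Phi\le c\rho(g)$ and $\Phi\to-\infty$ as $\|\lambda\|\to\infty$, and a maximizer exists.

Differentiating (3) gives $\partial_k\Phi=D_k(f)$, where $f$ is the softmax rule at $\lambda$. At a maximizer we thus have $D_k(f)\le0$ and $\lambda_kD_k(f)=0$. Finally,

$$-\tau\log\sum_ae^{-\ell_a/\tau}=\sum_af_a\ell_a+\tau\sum_af_a\log f_a.$$

With (2), this gives $\Phi(\lambda)\ge c\rho(f)-\tau\log(L+1)$ at the maximizer. □

**Lemma 10.** *Let $0\le M\le A$ and $0\le M'\le A'$, with $A,A'>0$. If $|\sqrt M-\sqrt{M'}|\le\omega$ and $|\sqrt A-\sqrt{A'}|\le\omega$, then $|M/A-M'/A'|\le4\omega/\sqrt{A'}$.*

*Proof.* We have

$$\sqrt{\frac MA}-\sqrt{\frac{M'}{A'}}=\frac{\sqrt M-\sqrt{M'}}{\sqrt{A'}}+\sqrt{\frac MA}\cdot\frac{\sqrt{A'}-\sqrt A}{\sqrt{A'}}.$$

Its absolute value is at most $2\omega/\sqrt{A'}$. Multiply by the sum of the two roots on the left, which is at most 2. □

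**Lemma 11.** *Fix a rule $g$. With probability at least $1-\delta$, the following holds for $g$ and for all softmax rules built from $p$ at temperature $\tau$. Each statistic $Z\in\{M_k,A_k,\rho\}$ satisfies*

$$|\tilde Z^{1/2}-Z^{1/2}|\le\sigma,\qquad|\hat Z^{1/2}-Z^{1/2}|\le\sigma+\sqrt\Delta.$$

*For $Z=\rho$, the term $\sqrt\Delta$ can be dropped.*

*Proof.* **Model error.** Let $\mathbb P_p$ have the same law of $x$ as $\mathbb P$, with labels drawn from $p(x)$. Each statistic is the expectation of a function $\phi(x,y)\in[0,1]$. By the triangle inequality in $L^2$, replacing $\mathbb P$ by $\mathbb P_p$ changes its square root by at most

$$\Big(\mathbb E\sum_y(\sqrt{\eta_y}-\sqrt{p_y})^2\Big)^{1/2}\le\sqrt\Delta.$$

The rejection rate does not change. It remains to bound the sampling error by $\sigma$ for $Q=\mathbb P_p$ on $S_1$, and for $Q=\mathbb P$ on $S_2$. By continuity, it suffices to consider rational $\lambda$ and $t$.

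**Counting.** Attach to each example a vector $\xi$ of independent standard Gumbel variables. A softmax rule can be run by choosing $\arg\min_a(\ell_a(x)-\tau\xi_a)$, and $g$ by choosing $\arg\max_a(\log g_a(x)+\xi_a)$. Each statistic is then the probability of an event in $(x,y,\xi)$.

On $2n$ points, the actions of a softmax rule are determined by the signs of $N\le2nL^2$ affine functions of the $2K$ parameters $\lambda_k$ and $\lambda_k(1-t_k)$. Such functions have at most $(2N+1)^{2K}$ sign patterns. Hence the events cut out at most

$$(2K+1)\big((4nL^2+1)^{2K}+1\big)\le\Pi:=(5nL^2)^{2K+1}$$

subsets of the points.

**Concentration.** Let $Q_n$ be the empirical law of $n$ such triples. We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). They state that each of $\sup_E(Q(E)-Q_n(E))/\sqrt{Q(E)}$ and $\sup_E(Q_n(E)-Q(E))/\sqrt{Q_n(E)}$ exceeds $u$ with probability at most $4\Pi e^{-nu^2/4}$.

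Put $T=\sup_E|\sqrt{Q(E)}-\sqrt{Q_n(E)}|$. As $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$, we obtain $\Pr(T>u)\le8\Pi e^{-nu^2/4}$. Integrating gives $\mathbb E e^{nT^2/8}\le1+8\Pi\le9\Pi$.

The hatted and tilded statistics are the conditional expectations of $Q_n(E)$ given $S_1$ and $S_2$, respectively. The map $z\mapsto(\sqrt a-\sqrt z)^2$ is convex, and taking suprema and exponentials preserves convexity. By Jensen's inequality, the same moment bound holds for these statistics. Markov's inequality bounds the failure probability on each sample by $9\Pi e^{-n\sigma^2/8}=\delta/2$. □

*Proof of Theorem 3.* Work on the event of Lemma 11. Put $\omega=\sqrt\Delta+\sigma$ and $\zeta=\omega/\sqrt\kappa\le1/8$.

**A good candidate is recorded.** We have $\hat A_k(g)\ge(\sqrt\kappa-\omega)^2\ge\kappa/2$, and Lemma 10 gives $\hat e_k(g)\le e_k(g)+4\zeta$. Also $1/n\le\omega^2\le\zeta\kappa\le1/8$. So the grid contains $s$ and $t$ with

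$$\zeta\kappa\le s\le2\zeta\kappa,\qquad e_k(g)+8\zeta<t_k\le e_k(g)+8\zeta+\epsilon.$$

For these, $t_k\hat A_k(g)-\hat M_k(g)>(\kappa/2)\cdot4\zeta\ge s$. By Lemma 9, the algorithm records a rule $f$ with $t_k\hat A_k(f)-\hat M_k(f)\ge s$ and $c\hat\rho(f)\le c\hat\rho(g)+\epsilon$.

**Its confidence bounds are small.** We claim that $u_k(f)\le t_k+64\omega^2/s$. This is trivial if $s<48\omega^2$, since $u_k\le1$. Otherwise $\hat A_k(f)\ge s/3\ge16\omega^2$. The square roots of the hatted and tilded statistics differ by at most $2\omega$, so $\tilde A_k^{1/2}\ge\hat A_k^{1/2}/2$. By Lemma 10,

$$u_k(f)\le\hat e_k+\frac{8\omega+8\sigma}{\hat A_k^{1/2}}\le t_k-\frac s{\hat A_k}+\frac{16\omega}{\hat A_k^{1/2}}\le t_k+\frac{64\omega^2}s.$$

Since $\omega^2/s\le\zeta$, we get $u_k(f)\le e_k(g)+72\zeta+\epsilon$.

**Selection.** Lemma 10 gives $e_k\le u_k$ for every recorded rule. Both $\hat\rho$ and $\tilde\rho$ are within $2\sigma$ of $\rho$. Hence

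$$R(f^{\rm out})\le\psi(u(f))+c\tilde\rho(f)+2c\sigma\le\psi(e(g))+72\zeta+\epsilon+c\hat\rho(f)+6c\sigma.$$

Finally, $c\hat\rho(f)\le c\rho(g)+2c\sigma+\epsilon$. □

### A.4 Proof of Proposition 4

Let the groups be $\{1\}$ and $\{2,3\}$, and let $\theta=\frac12\sqrt{\Delta/\kappa}$. One input has mass $1-\kappa$ and $\eta=p=(1,0,0)$. Two further inputs have mass $\kappa/2$ each, with $\eta=(0,\frac12\pm\theta,\frac12\mp\theta)$ and $p=(0,\frac12,\frac12)$. Bounding KL by $\chi^2$ shows that the excess cross-entropy is at most $4\kappa\theta^2=\Delta$.

Every valid rule has tail error at least $\frac12-\theta$. So accepting everything and predicting the likeliest label is optimal, with risk $\frac14-\frac\theta2$. A rule that treats the two tail inputs alike has tail error at least $\frac12$, and hence risk at least $\frac14$. □

### A.5 Proof of Theorem 5

A *system* $H$ consists of a finite set $V$ and, for each $v\in V$, a nonempty family $\mathcal N_v$ of subsets of $V$, called *options*. Given a ranking $b:V\to\mathbb R$, call $v$ *supported* if some $N\in\mathcal N_v$ has $b(u)<b(v)$ for all $u\in N$. Let $\beta(H)$ be the least fraction of unsupported elements over all rankings.

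This is a form of the minimum key problem for Horn functions (see Bérczi et al., 2020). We obtain the gap we need from lexicographic products and AND/OR amplification in the style of Valiant (1984).

**Lemma 12.** *For each $\epsilon'\in(0,1/2)$, there are constants $J,d$ such that the following cases are NP-hard to distinguish for systems with at most $J$ options per element:*

- *some ranking into $\{0,\dots,d\}$ leaves at most an $\epsilon'$ fraction unsupported;*
- *$\beta(H)\ge1-\epsilon'$.*

*Proof.* **A constant gap.** For formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable ones from those in which at most $9/10$ of the clauses can be satisfied (Håstad, 2001). Form the usual graph on literal occurrences, joining two if they share a clause or are complementary. Its independence number is the largest number of simultaneously satisfiable clauses.

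Give each vertex its neighborhood as its only option. Supported vertices form an independent set, and any independent set can be supported with two ranks. So $\beta=2/3$, attained with two ranks, in the first case, and $\beta\ge7/10$ in the second.

**Two products.** For systems $H,H'$, define two systems on $V\times V'$. Here $N$ ranges over $\mathcal N_v$ and $N'$ over $\mathcal N'_{v'}$.

- In $H\vee H'$, the options of $(v,v')$ are the sets $N\times V'$ and the sets $\{v\}\times N'$.
- In $H\wedge H'$, they are the unions $(N\times V')\cup(\{v\}\times N')$.

We claim that

$$\beta(H\vee H')=\beta(H)\beta(H'),\qquad1-\beta(H\wedge H')=(1-\beta(H))(1-\beta(H')).$$

Given a ranking $b$ of the product, let $\bar b(v)=\max_{v'}b(v,v')$. If all of $N\times V'$ ranks below $(v,v')$, then $v$ is supported under $\bar b$. If all of $\{v\}\times N'$ ranks below $(v,v')$, then $v'$ is supported under $b(v,\cdot)$. Support in $H\vee H'$ implies one of these conclusions, and support in $H\wedge H'$ implies both. Counting gives the lower bounds on $\beta$.

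Conversely, combine two optimal rankings lexicographically. If $v$ is supported by $N$, then $N\times V'$ ranks below $(v,v')$. If $v'$ is supported by $N'$, then so does $\{v\}\times N'$. This gives the matching upper bounds, and the numbers of ranks multiply.

**Amplification.** Choose $k$ with $(1+\log(1/\epsilon'))(20/21)^k\le\epsilon'$, and let $m=\lceil(10/7)^k\log(1/\epsilon')\rceil$. Take the $m$-fold $\wedge$-power of the $k$-fold $\vee$-power. It has polynomial size and at most $k^m$ options per element. In the first case $\beta\le m(2/3)^k\le\epsilon'$, attained with $2^{km}$ ranks. In the second, $1-\beta\le(1-(7/10)^k)^m\le\epsilon'$. □

*Proof of Theorem 5.* Apply Lemma 12 with $\epsilon'=\min(\epsilon,c)/6$, and set

$$q=\lceil1/\epsilon'\rceil,\quad K=q|V|+1,\quad W=Jq,\quad\theta=\frac1{KWq},\quad\gamma=\frac{\theta^d}{Kq}.$$

The labels are a head label $0$ and the pairs $(v,i)\in V\times[q]$, each in its own group. The inputs are $x_0$ and the $x_{v,i,N}$ with $N\in\mathcal N_v$. Give every input-label pair weight $\gamma$, and then add:

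- at $x_{v,i,N}$, weight 1 on $(v,i)$ and weight $W$ on every $(u,j)$ with $u\in N$;
- at $x_0$, weight on label 0 equal to $cq$ times the total weight of all other inputs.

Normalizing gives $\mathbb P$, in polynomial time. Errors can be computed from the unnormalized weights.

For a valid rule $f$, write $z=1-f_\bot$ and

$$S_{v,i}=\sum_{N\in\mathcal N_v}z(x_{v,i,N}),\qquad I_v=\gamma\sum_xz(x)+W\sum_{(u,j,N):\,v\in N}z(x_{u,j,N})>0.$$

The accepted weight of label $(v,i)$ is $S_{v,i}+I_v$.

**First case.** Let $b$ be the promised ranking. For each supported $v$, choose a supporting option $N_v$. For each $i$, accept $x_{v,i,N_v}$ with probability $\theta^{b(v)}$ and predict $(v,i)$. Accept $x_0$ and predict 0. Reject everything else.

At most $K$ inputs are ever accepted, and $v\in N_u$ implies $b(u)\ge b(v)+1$. Hence

$$I_v\le\gamma K+KW\theta^{b(v)+1}\le2\theta^{b(v)}/q.$$

For supported $v$, the correctly classified weight of $(v,i)$ is at least $S_{v,i}=\theta^{b(v)}$, so its error is at most $2/q$. Since $x_0$ is accepted, $c\rho\le1/q$. The risk is therefore at most $1/K+\epsilon'+3/q\le5\epsilon'$. Each label has accepted weight at least $\gamma$, and the total weight is $K^{O(1)}$. So all coverages are at least $K^{-O(1)}$.

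**Second case.** Let $f$ be any valid rule. Define $I_{v,i}$ like $I_v$, with $f_{(v,i)}$ in place of $z$. Then $\sum_iI_{v,i}\le I_v$, and the correctly classified weight of $(v,i)$ is at most $S_{v,i}+I_{v,i}$. Thus

$$\frac1q\sum_i\big(1-e_{(v,i)}(f)\big)\le\max_i\frac{S_{v,i}}{I_v}+\frac1q.\tag{5}$$

Use the ranking $b(v)=-I_v$. If $v$ is unsupported, each $N\in\mathcal N_v$ contains some $u$ with $I_u\le I_v$. Then $Wz(x_{v,i,N})\le I_u\le I_v$, so $S_{v,i}\le JI_v/W=I_v/q$. Hence (5) is at most $2/q$ for at least a $1-\epsilon'$ fraction of $V$. The balanced accuracy is at most $1/K+\epsilon'+2/q\le4\epsilon'$, which gives $R^*\ge\psi_0\ge1-4\epsilon'$.

**Attainment.** In the first case, $R^*\le5\epsilon'<c$. In the second, $R^*\le1<\psi_0+c$. So $R^*<\psi_0+c$ in both. All class probabilities are positive, and §A.2 shows that a minimizer exists. □

### A.6 Proof of Theorem 6

We apply the minimax theorem (Sion, 1958) and Lagrange duality on the compact convex set of statistics.

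**Part (a).** Let $t=e(g)$ and $D_k=M_k-t_kA_k$, so that $D_k(g)=0$. Under Assumption 1, every rule with $\rho<1$ is valid. By Lemma 8, a nonzero $\lambda\ge0$ has an almost surely unique plug-in rule, which is deterministic. If $\lambda$ is a probability vector, then the $(c\lambda/2,t)$-plug-in rule never rejects, since its scores satisfy $\ell_y\le c/2$.

*Case 1: some rule has all $D_k<0$.* Let $f$ minimize $c\rho$ subject to $D_k\le0$ for all $k$. Then $f$ is valid and is no worse than $g$ in every error and in rejection rate. By Slater's condition, $f$ minimizes (2) for some $\lambda\ge0$. If $\lambda\ne0$, we are done.

If $\lambda=0$, then $\rho(f)=0$. So the least value of $\max_kD_k$ over rules that never reject is at most zero. Take a saddle point $(f',\lambda')$ of this problem, with $\lambda'$ a probability vector. Then $D_k(f')\le0$ for all $k$, and $f'$ predicts $\arg\max_y\lambda'_{[y]}\eta_y$. Hence $f'$ is the $(c\lambda'/2,t)$-plug-in rule and has the required properties.

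*Case 2: no rule has all $D_k<0$.* By the minimax theorem, some probability vector $\lambda$ satisfies

$$\sum_k\lambda_kD_k(f)=\mathbb E\sum_yf_y\ell_y\ge0\quad\text{for every rule }f.$$

So all $\ell_y\ge0$ almost surely. Since $g$ attains the value zero, it predicts $y$ only where $\ell_y=0$.

Let $y$ be a label that $g$ predicts with positive probability. By Assumption 1, the linear form $\ell_y$ vanishes identically. By Lemma 8, $y$ is almost surely the unique label of least score, and $\lambda_{[y]}>0$. In particular, $g$ predicts only $y$.

The coefficient of $\eta_y$ in $\ell_y$ is $-\lambda_{[y]}t_{[y]}$, so $t_{[y]}=0$. Any other label in the same group would then have coefficient $\lambda_{[y]}\ne0$, so $G_{[y]}=\{y\}$. Thus $e(g)$ is 0 on this group and 1 on the others. The $(c\lambda/2,t)$-plug-in rule always predicts $y$, and has the same errors with no rejections.

**Part (b).** Apply Lemma 9 with $t_k=e_k(g)+\epsilon$, $s=0$ and $\tau=c\epsilon/\log(L+1)$.

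**Part (c).** By (2) and the minimax theorem,

$$\sup_{\lambda\ge0}\Big\{s\sum_k\lambda_k+\mathbb E\min_a\ell_a\Big\}=\min\{c\rho(f):t_kA_k(f)-M_k(f)\ge s\text{ for all }k\},$$

where an empty minimum is $+\infty$. For $s>0$, a feasible rule is valid and has $e(f)\le t\wedge1$. So the stated infimum is at least $R^*$.

Conversely, for any $\nu>0$, a valid $g$ is feasible for $t_k=e_k(g)+\nu$ and $s=\nu\min_kA_k(g)$. Letting $\nu\to0$ shows that the infimum is at most $R(g)$. □

### A.7 Proof of Proposition 7

For the first claim, repeat the proof of Theorem 3 with $\max_je_j(g)$ in place of $e_k(g)$ when choosing $t_k$. This gives $u_k(f)\le\max_je_j(g)+72\zeta+\epsilon$, which is all that the selection step needs.

For the second, assume without loss of generality that $\epsilon<1$ is rational. For each scalar $t\in\epsilon\mathbb Z\cap(0,2]$, use a linear program to look for a rule $g_t$ with $tA_k>M_k$ for all $k$. If there is one, use a second linear program to find $f_t$ minimizing $\rho$ subject to $tA_k\ge M_k$ for all $k$. The mixture $(1-\epsilon)f_t+\epsilon g_t$ is valid, has all errors below $t$, and rejects with probability at most $\rho(f_t)+\epsilon$. Return the mixture of least risk.

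Given any valid $g$, take the grid point with $\max_ke_k(g)<t\le\max_ke_k(g)+\epsilon$. Then $g$ satisfies the constraints of both programs, so the returned risk is at most $R(g)+(1+c)\epsilon$. Rescaling $\epsilon$ completes the proof. □
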